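# Hierarchical Identifiability in C-iVAE: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable Variational Autoencoders (iVAEs) recover latent factors from variation across environments. Wang and Zhou's hierarchical identifiability theorem for C-iVAE asserts that, on a known causal graph, environments acting only on the roots identify every latent variable. **That theorem is false as stated, so it has no proof at full strength.** On every graph with an edge, every Gaussian model satisfying its assumptions has an observationally equivalent model that violates its conclusion. We then prove what survives. For Gaussian priors, the roots are identifiable, while the data place no constraint on the other mechanisms. Under a rank condition on each topological layer, the full conclusion holds exactly when the change of latent coordinates does not mix layers. The recovery results extend to a broad class of exponential families. They follow from one elementary lemma, without derivatives, induction on the graph, or any earlier identifiability theorem.

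**CCS Concepts:** Computing methodologies → Learning latent representations; Causal reasoning and diagnostics.

**Keywords:** Identifiability, Variational Autoencoder, Causal Representation Learning, Functional Equations

## 1 Introduction

A generative model can support interventions on its latent variables only if the data determine what those variables are. With a nonlinear decoder, many different representations usually explain the same observations [2]. The iVAE framework [3] removes this ambiguity using environments, at a cost of $dk+1$ environments for $d$ variables with $k$ sufficient statistics each.

Wang and Zhou [1] propose C-iVAE to lower that cost. In their model, environments modulate only the $r$ roots of a known directed acyclic graph (DAG), and every other node uses its parents as an auxiliary variable. Their main result (Theorem 5.1, restated as Theorem B.1) claims that $O(rk)$ environments then identify all $d$ variables.

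The obstacle is that parents, unlike environment labels, are inputs to the decoder. A child can be transformed in a way that depends on its parents, and the decoder can undo the transformation. We turn this observation into a disproof, and then show that parents do work as auxiliary variables once such mixing is excluded.

This paper makes three contributions:

1. **Disproof.** The claim fails on every graph with an edge, however many environments are observed (Theorem 5.1).
2. **Exact Scope.** For Gaussian priors, we determine which priors are compatible with the data: the root laws must match, and nothing else is required (Theorem 5.2).
3. **Corrected Theorem.** Under additional hypotheses, we give a short, self-contained proof of the full conclusion from $rk+1$ environments (Theorem 5.3). None of the added hypotheses can be deleted.

## 2 Related Work

Three lines of research bear on our results: non-identifiability constructions, recovery from auxiliary variables, and recovery from grouped observations.

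### 2.1 Indeterminacy of Generative Models

Composing a decoder with a measure-preserving map is a classical source of non-identifiability [2], which Xi and Bloem-Reddy [4] treat in general. The closest precedent for our negative results is the *transitivity* indeterminacy of Liu et al. [5], in which the decoder absorbs a causal influence that is constant across environments. We adapt these ideas so that the known graph and all assumptions of [1] are preserved.

### 2.2 Identifiability from Auxiliary Variables

Subtracting log-densities across environments and inverting a rank condition is the method of Hyvärinen and Morioka [6] and Khemakhem et al. [3]. Component-wise recovery in [3, Theorem 2] uses second derivatives of the statistics and the decoder. Sorrenson et al. [7] obtain affine recovery for Gaussians from the relation between $y$ and $y^2$. Kong et al. [8, Theorem 4.1] identify changing components in the presence of invariant ones, so root recovery is essentially known in the smooth case. We keep the log-ratio step and replace differentiation by the classical reduction of Pexider's functional equation to Jensen's [9].

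### 2.3 Causal Representation Learning with Groups

Morioka and Hyvärinen [10] identify causally related latent variables when known groups of observations are generated by disjoint groups of latents. They assume pairwise interactions between groups and $C^2$ mixing. Our correction applies their grouping idea to topological layers. It allows a node to depend jointly on all its parents, and the mixing need only be a homeomorphism.

## 3 Preliminaries

We fix the model and then state the claim under examination.

### 3.1 The C-iVAE Model

Let $\mathcal G$ be a DAG on $\{1,\dots,d\}$. The layer $L_\ell$ consists of the nodes whose longest incoming directed path has length $\ell$. Thus $L_0$ is the set of $r$ roots, parents lie in earlier layers, and automorphisms preserve each layer. A model $\theta=(p,f)$ generates $x=f(z)$ from the prior

$$p(z\mid e)=\prod_{i\in L_0}p_i(z_i\mid e)\prod_{i\notin L_0}p_i(z_i\mid z_{\mathrm{Pa}(i)}),\tag{1}$$

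where $e$ is the environment and

$$p_i(y\mid c)=h_i(y)\exp\!\big(\lambda_i(c)^\top T_i(y)-A_i(c)\big),\qquad y\in\mathbb R.\tag{2}$$

The functions $h_i>0$ and $T_i:\mathbb R\to\mathbb R^k$ are continuous, and $\lambda_i,A_i$ are continuous in the parent values. The structural embedding $u_i$ of [1] is constant for each node, so we absorb it into the subscript. For a set $B$ of nodes, $T_B$ and $\lambda_B$ denote concatenations.

The priors specified in [1, Eqs. (5)–(6)] are *Gaussian*: $p_i(\cdot\mid c)=\mathcal N(\mu_i(c),\sigma_i^2(c))$, with $T_i(y)=(y,y^2)$ and $\lambda_i=(\mu_i/\sigma_i^2,\,-1/(2\sigma_i^2))$.

### 3.2 Hierarchical Identifiability

An invertible decoder is a homeomorphism from $\mathbb R^d$ onto a fixed data space. Two models $\theta,\hat\theta$ on $\mathcal G$ are *equivalent* if they give $x$ the same law in every environment. This happens exactly when

$$\hat z=H(z),\qquad H=\hat f^{-1}\circ f,$$

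carries $p(\cdot\mid e)$ to $\hat p(\cdot\mid e)$ for every $e$. Independent additive observation noise of a fixed law changes nothing if its characteristic function never vanishes, since that function can be divided out.

The claim of [1] is that equivalent models satisfy

$$\hat z_{\pi(i)}=g_i(z_i)\ \text{ for all } i,\quad\text{with }\pi\in\mathrm{Aut}(\mathcal G)\text{ and each }g_i\text{ strictly monotone}.\tag{$\star$}$$

## 4 Method

A reflection gives the disproof (Section 4.1), and likelihood ratios give the recovery results (Section 4.2).

### 4.1 Reflecting a Child

On the graph $1\to2$, with environments $e=1,\dots,5$, take

$$z_1\mid e\sim\mathcal N(e,1/e),\qquad z_2\mid z_1\sim\mathcal N(z_1,\exp z_1).\tag{3}$$

The linear involution $H(z_1,z_2)=(z_1,\,2z_1-z_2)$ reflects $z_2$ about its conditional mean, so it preserves the prior in every environment. The decoders $f$ and $f\circ H$ therefore generate the same data from the same prior. Yet $\hat z_2=2z_1-z_2$ depends on both coordinates, contradicting $(\star)$. Section 6.1 checks the assumptions of [1] for this example.

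The error in [1, Appendix B] lies in the induction step, which applies the one-node iVAE argument with the parents as the auxiliary variable. That argument needs a single map $z_j\mapsto\hat z_j$ valid for all auxiliary values. Here the map changes with $z_1$.

### 4.2 Comparing Likelihood Ratios

Suppose a homeomorphism $H$ carries densities $q,q_0$ to densities $\hat q,\hat q_0$, all four positive and continuous. Then

$$\frac{q(z)}{q_0(z)}=\frac{\hat q(H(z))}{\hat q_0(H(z))}\qquad\text{for every }z.\tag{4}$$

Indeed, integrating the two sides against $q_0$ over a Borel set $S$ gives $\int_S q$ and $\int_{H(S)}\hat q$, which are equal. The two sides thus agree almost everywhere, and everywhere by continuity.

In our applications, the logarithm of the left side is affine in the sufficient statistics, while that of the right side is a sum of univariate functions. Lemma A.1 shows that this forces component-wise recovery.

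## 5 Theoretical Properties

The assumptions of [1] are as follows.

- **(A1)** The DAG is known.
- **(A2)** The decoder is invertible.
- **(A3)** The prior has the form (1)–(2).
- **(A4)** There are at least $2rk+1$ environments, and the contrasts $\lambda_{L_0}(e)-\lambda_{L_0}(e_0)$ span $\mathbb R^{rk}$.
- **(A5)** The conditional law of each non-root depends on each of its parents.
- **(A6)** Structurally inequivalent nodes have distinct embeddings.

The proof in [1] also reads A5 as saying that the Jacobian of $\lambda_i$ has full rank almost everywhere. Our first theorem holds with or without this requirement.

**Theorem 5.1 (Failure of Hierarchical Identifiability).** *Suppose $\mathcal G$ has an edge. Every Gaussian model satisfying A1–A6 is equivalent to a Gaussian model satisfying A1–A6 in which some $\hat z_j$ is not a function of any single $z_i$. If some childless non-root has a nonconstant conditional mean, the two priors can be taken identical.*

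The recovery results use three further conditions.

- **(B1) Curved statistics.** We have $k\ge2$, each $T_{i,1}$ is strictly monotone, and on no open interval is $T_{i,2}$ an affine function of $T_{i,1}$. Gaussian priors satisfy this automatically.
- **(B2) Layer rank.** For each $\ell\ge1$, the contrasts $\lambda_{L_\ell}(v)-\lambda_{L_\ell}(v_0)$ span $\mathbb R^{k|L_\ell|}$ as $v$ ranges over values of the earlier layers.
- **(B3) Layer separation.** For each $\ell\ge1$, $\hat z_{L_\ell}$ is a function of $z_{L_\ell}$ alone.

**Theorem 5.2 (Root Identifiability).** *Let $\theta$ satisfy A1–A4 and B1.*

*(a) For every equivalent $\hat\theta$ satisfying A1–A3, there are a permutation $\pi$ of $L_0$ and strictly monotone bijections $g_i$ of $\mathbb R$ with $\hat z_{\pi(i)}=g_i(z_i)$ for $i\in L_0$. If both models are Gaussian, the $g_i$ are affine.*

*(b) Conversely, let $p$ and $\hat p$ be Gaussian priors on $\mathcal G$ whose root laws are related by one such affine map in all environments. Whatever the non-root mechanisms of $\hat p$ are, some invertible $\hat f$ makes $(\hat p,\hat f)$ equivalent to $\theta=(p,f)$.*

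**Theorem 5.3 (Corrected Hierarchical Identifiability).** *Let $\theta$ satisfy A1–A5, B1 and B2, and let $\hat\theta$ be an equivalent model satisfying A1–A3. Then $(\star)$ holds if and only if B3 holds.*

Condition B3 can be enforced by the architecture. It holds whenever the observed columns are split into known groups and both decoders generate group $\ell$ from layer $L_\ell$ alone. This is a substantial restriction: for a layer with one node, it already amounts to recovering that node. The theorem removes arbitrary nonlinear mixing within larger layers.

**Corollary 5.4 (Environment Complexity).** *For Gaussian models under A1–A6 alone, $(\star)$ is guaranteed exactly when $\mathcal G$ has no edges, that is, when $r=d$. With B1–B3 added, $rk+1$ environments with spanning contrasts suffice.*

Theorem 5.1 extends the reflection of Section 4.1. Root recovery applies (4) to pairs of environments, and Theorem 5.3 applies it to pairs of parent values. Complete proofs are in Appendix A.

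## 6 Examples

We verify the basic counterexample and then remove the added hypotheses one at a time. Write $\tau=\exp z_1$.

### 6.1 The Two-Node Model

Take the prior (3), the identity decoder, and any $u_1\ne u_2$. Then A1–A3 and A6 are immediate. There are $5=2rk+1$ environments, and $\lambda_1(e)=(e^2,-e/2)$. The contrasts of environments $2$ and $3$ against environment $1$ are $(3,-\frac12)$ and $(8,-1)$, which are independent, giving A4. The second entry of $\lambda_2=(z_1/\tau,-1/(2\tau))$ has nowhere-zero derivative, giving A5 in both readings.

The reflected model has the same prior and an invertible linear decoder, so it too satisfies A1–A6. Both models even satisfy B1 and B2.

### 6.2 Ablation Study

Each example below satisfies A1–A6 and the other two added conditions, but violates $(\star)$. The second decoder is always $f\circ H^{-1}$. Where there is a single root, its law is as in (3).

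**Without B1.** Take two isolated nodes with $k=1$ and $z\mid e\sim\mathcal N(m_e,I)$, for five means not all on one line. Let $H$ be rotation by $45^\circ$. The image prior has the same form.

**Without B2.** On $2\leftarrow1\to3$, let $z_2,z_3$ be independent $\mathcal N(0,\tau)$ variables given $z_1$. Rotating $(z_2,z_3)$ by $45^\circ$ preserves the prior and the layers.

**Without B3.** Section 6.1 shows that a layer cannot be allowed to depend on earlier layers. Dependence on later layers alone also breaks the theorem. On the graph with edges $1\to2$, $1\to3$, $2\to3$, take

$$z_2\mid z_1\sim\mathcal N(z_1,\tau),\qquad z_3\mid z_1,z_2\sim\mathcal N(z_2,\tau),$$

and set $H(z)=(z_1,z_2+z_3,z_3)$. Given $z_1$, the pair $(\hat z_2,\hat z_3)$ is Gaussian with means $2z_1,z_1$, variances $5\tau,2\tau$, and covariance $3\tau$. Hence

$$\hat z_2\mid\hat z_1\sim\mathcal N(2\hat z_1,5\tau),\qquad \hat z_3\mid\hat z_1,\hat z_2\sim\mathcal N\!\Big(\frac{3\hat z_2-\hat z_1}{5},\frac\tau5\Big),$$

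which is an admissible prior on the same graph.

## 7 Conclusion

Environments that act only on the roots identify the roots, but a known graph does not pass this guarantee on to their descendants. The reflection preserves the prior, so stronger variability assumptions cannot restore the original theorem. Separating the layers in the decoder, together with a layer rank condition, does restore it. These results concern the population-level guarantee of [1] and do not assess its experiments. Finding other decoder restrictions that suffice for particular graphs is a natural next step.

## A Full Proofs

**Proof of Theorem 5.1.** Let $j$ be the last node of a longest directed path. It has parents and no children, so $z_j$ occurs in only one factor of (1). We change only this coordinate and set $\hat f=f\circ H^{-1}$.

*Nonconstant mean.* Put $\hat z_j=2\mu_j(z_{\mathrm{Pa}(j)})-z_j$. Then $H$ is a continuous involution. It preserves the conditional law of $z_j$ given the other coordinates, so it preserves the prior. All of A1–A6 carry over.

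*Constant mean.* Put $\hat z_j=z_j+\sum_{m\in\mathrm{Pa}(j)}z_m$. This invertible linear map adds the same sum to $\mu_j$ and leaves the rest of the prior unchanged, so only A5 needs checking. The variance $\sigma_j^2$ must have depended on every parent, and it still does. Under the Jacobian reading, the original $\lambda_j$ takes values on a line. Full rank then forces a single parent and $(1/\sigma_j^2)'\ne0$ almost everywhere, which gives full rank for the new model too.

In both cases the models are equivalent, and $\hat z_j$ depends on $z_j$ and on at least one parent. ∎

**Lemma A.1 (Unmixing).** *Let $\hat z=H(z)$ be a homeomorphism of $\mathbb R^n$, and let $B$ be a set of coordinates with continuous statistics $T_i$ satisfying B1. Call a function additive if it equals $\sum_{j\in B}\alpha_j(\hat z_j)$ with each $\alpha_j$ continuous. Suppose $w^\top T_B(z_B)$ is additive for all $w$ in a spanning subset of $\mathbb R^{k|B|}$. Then $\hat z_{\pi(i)}=g_i(z_i)$ for $i\in B$, where $\pi$ permutes $B$ and each $g_i$ is a strictly monotone bijection of $\mathbb R$.*

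**Proof.** Additive functions form a vector space, so every entry of $T_B(z_B)$ is additive. Fix $i\in B$ and write

$$T_{i,1}(z_i)=\sum_j\alpha_j(\hat z_j),\qquad T_{i,2}(z_i)=\sum_j\beta_j(\hat z_j).$$

The continuous function $\varphi=T_{i,2}\circ T_{i,1}^{-1}$ then satisfies

$$\varphi\Big(\sum_j\alpha_j(\hat z_j)\Big)=\sum_j\beta_j(\hat z_j).\tag{5}$$

Suppose two of the $\alpha_j$ are nonconstant. Freeze the other coordinates and absorb their contribution into one of these two functions. Their ranges $I,J$ are intervals with interior. Evaluating (5) at the four corners of a rectangle gives

$$\varphi(a+b)+\varphi(a'+b')=\varphi(a+b')+\varphi(a'+b)\qquad(a,a'\in I,\ b,b'\in J).$$

Fix $b$ interior to $J$, let $a$ range near an interior point of $I$, and take $a'=a+\delta$, $b'=b-\delta$. With $t=a+b$, we obtain

$$2\varphi(t)=\varphi(t-\delta)+\varphi(t+\delta)$$

for all $t$ in an open interval and all $|\delta|$ below a fixed bound. A continuous function that preserves midpoints on an interval is affine there, contradicting B1.

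So at most one $\alpha_j$ is nonconstant, and $z_i=\gamma_i(\hat z_{\pi(i)})$ for some $\pi(i)\in B$ and some continuous $\gamma_i$. The map $\hat z\mapsto z_i$ is open and onto, hence so is $\gamma_i$. An open map has no local extremum, so $\gamma_i$ is injective and therefore strictly monotone. If $\pi(i)=\pi(i')$ with $i\ne i'$, then $z_i$ would determine $z_{i'}$ on $\mathbb R^n$, which is impossible. Take $g_i=\gamma_i^{-1}$. ∎

**Proof of Theorem 5.2.** *Root recovery.* Apply (4) to the environments $e$ and $e_0$. The non-root factors cancel on both sides, leaving

$$\big(\lambda_{L_0}(e)-\lambda_{L_0}(e_0)\big)^\top T_{L_0}(z_{L_0})=\sum_{j\in L_0}\log\frac{\hat p_j(\hat z_j\mid e)}{\hat p_j(\hat z_j\mid e_0)}+\text{const}.\tag{6}$$

By A4, Lemma A.1 applies with $B=L_0$. If both models are Gaussian, then (6) and A4 express both $z_i$ and $z_i^2$ as polynomials of degree at most two in $\hat z$. So $z_i$ has degree one, and $g_i$ is affine.

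*Freedom of the other mechanisms.* Let $S$ keep the roots and replace each non-root $z_i$ by

$$\frac{z_i-\mu_i(z_{\mathrm{Pa}(i)})}{\sigma_i(z_{\mathrm{Pa}(i)})}.$$

This is a homeomorphism whose inverse is ancestral sampling. It carries $p(\cdot\mid e)$ to the product of the root law and $\mathcal N(0,I_{d-r})$. Define $\hat S$ in the same way from $\hat p$, and let $g$ be the given map on the roots. Then $H=\hat S^{-1}\circ(g\times\mathrm{id})\circ S$ carries $p(\cdot\mid e)$ to $\hat p(\cdot\mid e)$ for every $e$. Take $\hat f=f\circ H^{-1}$. ∎

**Proof of Theorem 5.3.** Automorphisms preserve layers, so $(\star)$ implies B3. Conversely, assume B3. Theorem 5.2(a) handles $L_0$, so $H$ is a product of maps $H_\ell:z_{L_\ell}\mapsto\hat z_{L_\ell}$. Each factor is a homeomorphism because $H$ is.

*Non-root layers.* Fix $\ell\ge1$ and any environment. Let $v$ denote the coordinates in earlier layers and $\hat v$ their image. Conditioning on $v$ is the same as conditioning on $\hat v$, so for almost every $v$,

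$$H_\ell\ \text{ carries }\ \prod_{i\in L_\ell}p_i(\cdot\mid v)\ \text{ to }\ \prod_{j\in L_\ell}\hat p_j(\cdot\mid\hat v).\tag{7}$$

Both densities are pointwise continuous in $v$. They are therefore continuous in $L^1$, by Scheffé's lemma that pointwise convergence of probability densities to a probability density implies $L^1$ convergence. Since $v$ has full support, (7) holds for every $v$. Applying (4) to the values $v$ and $v_0$ gives

$$\big(\lambda_{L_\ell}(v)-\lambda_{L_\ell}(v_0)\big)^\top T_{L_\ell}(z_{L_\ell})=\sum_{j\in L_\ell}\log\frac{\hat p_j(\hat z_j\mid\hat v)}{\hat p_j(\hat z_j\mid\hat v_0)}+\text{const}.$$

By B2, Lemma A.1 applies to $H_\ell$. Collecting all layers, we obtain one permutation $\pi$ with $\hat z_{\pi(i)}=g_i(z_i)$ for every node $i$.

*The permutation is an automorphism.* Let $m\to i$ be an edge. By A5, there are values $v,v'$ differing only in coordinate $m$ with $p_i(\cdot\mid v)\ne p_i(\cdot\mid v')$. By (7), the bijection $g_i$ carries these laws to $\hat p_{\pi(i)}(\cdot\mid\hat v)$ and $\hat p_{\pi(i)}(\cdot\mid\hat v')$, which must also differ. Since $\hat v$ and $\hat v'$ differ only in coordinate $\pi(m)$, there is an edge $\pi(m)\to\pi(i)$. Thus $\pi$ maps the finite edge set injectively into itself, hence onto itself, and $\pi\in\mathrm{Aut}(\mathcal G)$. ∎

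**Proof of Corollary 5.4.** If $\mathcal G$ has no edges, every node is a root and every permutation is an automorphism, so Theorem 5.2(a) gives $(\star)$. Otherwise Theorem 5.1 refutes it for every admissible Gaussian model. The proofs of Theorems 5.2 and 5.3 use only the spanning part of A4, for which $rk$ contrasts and one reference environment suffice. ∎
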